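# Linsker-type Hebbian Learning With Randomly Placed Synapses: Limit Laws For The Number Of Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Pan and Roychowdhury gave an exact test for a connection pattern to be a saturated attractor of Linsker's network. We determine how many patterns pass this test near a given nondegenerate receptive field. The cell has $N$ synapses drawn independently from a smooth positive radial density on a disc, the covariance is isotropic and entire, and $N\to\infty$ with all other parameters fixed. The attractors then gather near the equilibria of a continuum equation.

Near a nondegenerate circularly symmetric equilibrium, their number converges in law, and its mean tends to the reciprocal of the modulus of a Fredholm determinant. Near the rotations of a nondegenerate asymmetric equilibrium, their number divided by $\sqrt N$ converges in law to a strictly positive variable. This variable is a multiple of the local time at zero of an explicit Gaussian process. The same local time gives the limiting distribution of their orientations, which is carried by a random Cantor set of dimension $1/2$. Neither law requires the equilibrium to be stable.

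For Gaussian covariance we prove that the bi-lobed cell ($k_1=0$) is nondegenerate for all ranges and all but at most one value of $k_2$. On an open set of parameters with long ranges we prove that every equilibrium is nondegenerate, which gives the limit law for the total number of attractors.

**Key Words:** Hebbian learning, Linsker's model, Afferent receptive field, Limiter function, Coexistence of attractors, Kac–Rice formula, Fredholm determinant, Local time.

## 1 Introduction

Linsker [8] showed by simulation that a layered network driven by noise, whose weights follow a Hebbian rule between hard limits, develops structured afferent receptive fields (aRFs). Feng, Pan and Roychowdhury [5] found an exact criterion for a saturated pattern to be an attractor of these nonlinear dynamics. They stressed that several attractors can coexist under one set of parameters, and that a developmental model must keep this coexistence under control. Their criterion examines one pattern at a time, however, and a cell with $N$ synapses has $2^N$ saturated patterns.

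The purpose of this paper is to describe the set of patterns that satisfy the criterion when $N$ is large and the synapses are placed at random, as in Linsker's simulations. For aRFs that are nondegenerate in the sense of Definition 2, we prove three facts.

1. A circularly symmetric aRF is realized by a number of attractors that is bounded in probability, and its limiting mean can be computed exactly.
2. An asymmetric aRF is realized by about $\sqrt N$ attractors. Their orientations concentrate on a random set of measure zero, although the law of the model is isotropic.
3. Both statements hold whether or not the aRF is stable in the continuum limit.

### 1.1 Formulation Of The Model

Let $\mathbb D$ be the closed unit disc, and let $\mu=\rho\,dx$ be a probability measure whose density is smooth, positive and radial on $\mathbb D$. The synapses $X_1,\dots,X_N$ are independent with law $\mu$. The input covariance is $Q(x,y)=q(|x-y|^2)$, where $q$ is entire and real on $\mathbb R$. This covers the Gaussian covariance of Linsker's layer $\mathcal B$. It also covers its convolutions with compactly supported radial filters, which describe deeper layers.

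Put $K(x,y)=Q(x,y)+k_2$ and $K_y=K(\cdot,y)$. The weights evolve by
$$\omega_{\tau+1}(i)=f\big(\omega_\tau(i)+u_{\omega_\tau}(X_i)\big),\qquad u_\omega=k_1+\frac1N\sum_j\omega(j)K_{X_j},$$
where $f$ clips to $[-1,1]$. This is equation (5) of [5] with $r(j)=1/N$; the arbor density enters through the positions.

Following Theorems 1 and 2 of [5], an *attractor* means a pattern $\omega\in\{-1,1\}^N$ with $\omega(i)u_\omega(X_i)>0$ for all $i$. We identify it with its field. An attractor is thus a function $u$ that vanishes at no synapse and satisfies
$$u=\Phi_N(u):=k_1+\frac1N\sum_iK_{X_i}\operatorname{sgn}u(X_i). \tag{1}$$

### 1.2 Equilibria, And Earlier Counts Of Attractors

The continuum version of $\Phi_N$ is $\Phi(u)=k_1+\int K_y\operatorname{sgn}u(y)\,\mu(dy)$.

**Definition 1** An *equilibrium* is a function $u=k_1+\int K_yw(y)\,\mu(dy)$ with $|w|\le1$ and $w=\operatorname{sgn}u$ wherever $u\ne0$. It is *symmetric* if it is radial, and *asymmetric* otherwise. □

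Let $u_0$ be an equilibrium with nodal set $\Sigma=\{u_0=0\}\subset\mathbb D$. If $\nabla u_0\neq0$ on $\Sigma$, define
$$m=\frac{2\rho}{|\nabla u_0|}\times(\text{arc length on }\Sigma),\qquad Sv=\int_\Sigma K_y\,v(y)\,m(dy). \tag{2}$$
The operator $S$ is self-adjoint and of trace class on $L^2(m)$. Write $u_\theta,m_\theta,S_\theta$ for the objects rotated by $\theta$, and put $\phi_\theta=\partial_\theta u_\theta$.

**Definition 2** An equilibrium is *nondegenerate* if $\nabla u_0\ne0$ on $\Sigma$, if $\Sigma$ meets $\partial\mathbb D$ only transversally, and if one of the following holds:

- $u_0$ is symmetric and $1$ is not an eigenvalue of $S$;
- $u_0$ is asymmetric, $1$ is a simple eigenvalue of $S$, and $\phi_0|_\Sigma$ has only simple zeros.

In both cases put $\Delta=\prod_{\lambda_j\ne1}|1-\lambda_j|$, the product running over the eigenvalues of $S$ with multiplicity. □

In the second case the eigenvalue $1$ is forced, since rotation invariance gives $S\phi_0=\phi_0$.

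The linear theory of MacKay and Miller [9] describes growth before saturation and does not count attractors. Counts of metastable states are classical for spin glasses and heavily loaded memories, where the mean is exponential in $N$ [6, 16]; see [10] for recent work.

The closest results known to us concern systems governed by finitely many averages. Rosinberg, Tarjus and Pérez-Reche [15] counted the metastable states of the mean-field random-field Ising model, where the interaction has rank one. They found such states even on the unstable branch. Menzel [11] studied the equilibria of large games near the fixed points of a finite-dimensional limit map. Theorem 1 is a counterpart of these results for interactions of infinite rank.

Bovier, van Enter and Niederhauser [4] showed that sampling noise in a Gaussian Hopfield model creates a random potential on a circle of minimizers, whose global extremum selects the Gibbs state. Theorem 2 shows that the attractors of (1) fill the whole critical set of such a potential, and counts them. We know of no earlier limit law of this kind.

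### 1.3 Summary Of The Approach

Three questions are addressed:

1. How many attractors realize a given aRF?
2. Which orientations do they have?
3. How wide are their stable parameter regimes?

The Kac–Rice formula [1] would require a probability density for $\Phi_N(u)$, which is a random element of an infinite-dimensional space. We avoid this by moving the synapses together with the nodal line. The discontinuous equation (1) then becomes a smooth contraction, and the Jacobian of the change of variables contains a Fredholm determinant. Perturbing the points of a random configuration is an idea of Bismut [2], and the Gaussian limit of our formula is a case of Ramer's theorem [14].

Section 2 develops this method for one attractor, and for two attractors at a small angle. Section 3 answers the three questions for nondegenerate equilibria. Section 4 treats the aRFs between layers $\mathcal B$ and $\mathcal C$. Section 5 discusses the consequences and limits of the results.

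## 2 General Lemmas About The Set Of Attractors

In Sections 2 and 3, $u_0$ is a nondegenerate equilibrium. The constants $C,c>0$ do not depend on $N$ or on the angle $h$ introduced below.

### 2.1 Preliminary Bounds

Let $\mathcal H=H^{10}(\mathbb D)\subset C^8(\mathbb D)$, with norm $\|\cdot\|$. Let $\mathcal O$ be the Hilbert space of functions that are holomorphic and square integrable on the ball of radius $4$ in $\mathbb C^2$, and real at real points. Choose rotation-invariant norms with $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_{\mathcal O}$.

The map $y\mapsto K_y$ is smooth into $\mathcal O$. Hence all attractors and equilibria lie in one compact set $\mathcal F\subset\mathcal O$, on which the three norms define the same topology. Truncating Taylor series at degree $C\log(R+2)$ gives the following bound.

**(E)** A subset of a ball of radius $R$ in $\mathcal O$ is covered by $\exp(C\log^3(R+2))$ unit balls of $\mathcal H$ centered in that subset.

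Near $\Sigma$ choose a vector field, tangent to $\partial\mathbb D$, along which $u_0$ has derivative $1$. Its flow gives coordinates $(s,t)\in\Sigma\times[-t_0,t_0]$ with $t=u_0$. For $u$ near $u_0$ in $\mathcal H$, the nodal set of $u$ is a graph $t=a_u(s)$, and $a_u(s)$ is $C^8$ in $(u,s)$.

Consequently there is an $\mathcal H$-neighborhood $\mathcal U$ of $\{u_\theta\}$ on which $\Phi:\mathcal U\to\mathcal O$ has two bounded derivatives, with $D\Phi(u_\theta)=S_\theta$. For $u\in\mathcal U$ and any disc $J$,
$$\mu(J\cap\{|u|\le r\})\le Cr\operatorname{rad}J. \tag{3}$$

On $\mathcal H$ the operator $S$ is of trace class and has the same nonzero eigenvalues as on $L^2(m)$. In the symmetric case $I-S$ is invertible. In the asymmetric case put
$$\pi_\theta v=\int v\phi_\theta\,dm_\theta\Big/\int\phi_\theta^2\,dm_\theta .$$
Then $\pi_\theta S_\theta=\pi_\theta$, and $I-S_\theta$ is invertible on $\ker\pi_\theta$.

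We use Pinelis' inequality [12]. For independent centered vectors $V_i$ in a Hilbert space and $\lambda>0$,
$$\mathbb E\,e^{\lambda\|\sum V_i\|}\le2\exp\sum_i\mathbb E\big(e^{\lambda\|V_i\|}-1-\lambda\|V_i\|\big). \tag{4}$$

Put $\ell=\log^6N$. Call an event *negligible* if its probability is at most $\exp(-\log^4N)$ for large $N$.

**Lemma 1** *(a) The number of attractors in $\mathcal U$ has fourth moment at most $\exp(C\log^3N)$. Negligible events therefore contribute $o(1)$ to its first two moments.*

*(b) Off a negligible event, the following hold for all $u,u'\in\mathcal F\cap\mathcal U$, all $r\ge\ell/N$, and all discs $J$ with $1/\log N\le\operatorname{rad}J\le2$:*
$$\|(\Phi_N-\Phi)(u')-(\Phi_N-\Phi)(u)\|_{\mathcal O}\le\frac C{\sqrt{\log N}}\max\Big(\|u'-u\|,\frac\ell N\Big), \tag{5}$$
$$\#\{i:X_i\in J,\ |u(X_i)|\le r\}\le CNr\operatorname{rad}J. \tag{6}$$

**Proof:** By (E), $\mathcal F\cap\mathcal U$ has a $1/N$-net of size $\exp(C\log^3N)$. For a net point $v$ put $n_v=\#\{i:|v(X_i)|\le1/N\}$. By (3) this variable is binomial with bounded mean. At most $2^{n_v}$ attractors lie within $1/N$ of $v$, and $\mathbb E\,16^{n_v}\le C$. This proves (a).

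For net points $v,v'$ put $d=\max(\|v-v'\|,\ell/N)$. Their signs differ on a set of measure at most $Cd$. By (4), inequality (5) fails for this pair with probability at most $2\exp(-cNd/\log N)\le2\exp(-c\log^5N)$.

Chernoff's inequality gives the same probability bound for $n_v>\log^5N$. It also gives that bound for the failure of (6) at a net point, a dyadic $r$, and a disc from a net of discs. The union of all these events is negligible. Off this union, replacing $u$ by a net point changes $\Phi_N-\Phi$ by $O(\log^5N/N)$, and changes $r$ by at most $1/N$. This proves (b). □

### 2.2 Moving The Synapses With The Nodal Lines

We treat one field ($k=1$) and, in the asymmetric case, two fields ($k=2$) together. For $p\in\mathcal H^k$ put
$$u=u_0+p_1,\qquad u'=u_h+p_1+hp_2,\qquad 0<h\le h_* .$$
When $k=1$, everything involving $u'$, $p_2$ or $h$ is omitted. All statements hold equally for rotations in the opposite sense.

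Let $M=1+4\max|\phi_0|$ and $I_h=\{|u_0|\le Mh\}$. For small $h$, the signs of $u_0$ and $u_h$ agree off $I_h$. Let $I_h'$ be the part of $I_h$ where $s$ is within $\eta$ of a zero of $\phi_0|_\Sigma$.

**Lemma 2** *For every small $\eta>0$ there are $p_*,h_*>0$ and diffeomorphisms $T_p$ of $\mathbb D$, for $\|p\|<p_*$, with $T_0=\mathrm{id}$ and the following properties.*

*(a) $\operatorname{sgn}u(T_py)=\operatorname{sgn}u_0(y)$ and $\operatorname{sgn}u'(T_py)=\operatorname{sgn}u_h(y)$. Moreover $u(T_py)=u_0(y)(1+O(\|p\|))$, with $|u(T_py)|\le2|u_0(y)|$ and $|T_py-y|\le\eta$.*

*(b) Put $\rho_p=(\rho\circ T_p)\det DT_p$. The first three $p$-derivatives of $T_p(y)$ and $\log\rho_p(y)$ are bounded uniformly in $y$ and $h$. Off $I_h$, neither function depends on $p_2$.*

*(c) With $C_*$ independent of $\eta$,*
$$|\partial_{p_1}T_p|\le C_*1_{\{|u_0|\le\eta\}},\qquad|\partial_{p_2}T_p|\le C_*(\eta1_{I_h}+1_{I_h'}).$$

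**Proof:** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero off $(-1,1)$. Put
$$T^1(s,t)=\big(s,\ t+\chi(t/\eta)a_u(s)\big),$$
extended by the identity. For $k=1$ take $T_p=T^1$.

For $k=2$ put $b_p=(a_{u'}-a_u)/h$. Integrating the derivative of $a$ along the segment from $u$ to $u'$ shows that $b_p(s)$ is $C^7$ in $(h,p,s)$ up to $h=0$. At $h=0$, $p=0$ it equals $-\phi_0(s)$. The zeros $s_j$ of $\phi_0|_\Sigma$ are simple, and by transversality they are not endpoints of $\Sigma$. So $b_p$ has simple zeros $s_j(p)$ near the $s_j$, and no others. Define
$$\sigma(s)=s+\sum_j\chi\Big(\frac{s-s_j}\eta\Big)\big(s_j(p)-s_j(0)\big),\qquad\gamma(s)=\frac{b_p(\sigma(s))}{b_0(s)} .$$
Numerator and denominator have the same simple zeros. Thus $\gamma$ is $C^6$ in $(p,s)$, uniformly in $h$, and $\gamma=1$ at $p=0$. Set
$$T^2(s,t)=(s,t)+\chi\Big(\frac t{Mh}\Big)\big(\sigma(s)-s,\ (\gamma(s)-1)t\big),\qquad T_p=T^1\circ T^2 .$$

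In the coordinates $(s,t/h)$ the map $T^2$ has uniformly bounded derivatives up to order six, and is $C^1$-close to the identity. It is therefore a diffeomorphism. Its Jacobian determinant is unchanged by this rescaling, which gives (b).

The map $T^2$ preserves $\{t=0\}$ and carries the graph of $hb_0$ to that of $hb_p$. If $Mh_*\le\eta/2$, then $T^1$ carries $\{t=0\}$ and the graph of $hb_p$ to the nodal lines of $u$ and $u'$. The sides are preserved by continuity in $p$. Also $u\circ T^1-u_0$ vanishes on $\Sigma$ and is $O(\|p\|)$ in $C^1$, while $T^2$ multiplies $t$ by $1+O(\|p\|)$. This gives (a).

Finally, the $p$-derivatives of $a_u$ and $s_j(p)$ are bounded independently of $\eta$. That of $(\gamma-1)t$ is at most $\eta$ on $I_h$ once $h_*$ is small. This gives (c). □

### 2.3 An Exact Counting Formula

Assume $h\ge\ell/N$, and rescale by $z_1=\sqrt Np_1$ and $z_2=\sqrt{Nh}\,p_2$. Call $z$ a *solution* if $\|p\|<p_*$ and $u,u'$ are attractors. Equation (1) for these fields reads
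$$z_1=\sqrt N\big(\Phi_N(u)-u_0\big),\qquad z_2=\sqrt{N/h}\,\big(\Phi_N(u')-\Phi_N(u)-u_h+u_0\big). \tag{7}$$
If $X_i=T_pY_i$, then by Lemma 2(a) the right side equals
$$H_Y(z)=\text{const}+\sum_i\alpha(Y_i)K_{T_pY_i},\qquad\alpha=\Big(\frac{\operatorname{sgn}u_0}{\sqrt N},\ \frac{\operatorname{sgn}u_h-\operatorname{sgn}u_0}{\sqrt{Nh}}\Big).$$
For fixed $Y$ this is a smooth function of $z$.

Call $Y\in\mathbb D^N$ *tame* if it avoids the nodal lines of $u_0$ and $u_h$, and if the sets $\{|u_0|\le\eta\}$, $I_h$, $I_h'$ contain at most $C_1\eta N$, $C_1hN$, $C_1\eta hN$ of its points respectively.

By (6) and Lemma 2(a), we can choose $C_1$ independently of $\eta$ so that, off a negligible event, $T_p^{-1}X$ is tame for every solution. The same choice makes an independent sample from $\mu$ tame with probability tending to $1$. Write $\sum'$ for the sum over solutions with $T_p^{-1}X$ tame.

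**Lemma 3** *Fix $\eta$, and then $h_*$, small enough. For tame $Y$ the trace norm of $DH_Y$ is at most $1/2$, so $H_Y$ has at most one fixed point $z=z(Y)$. For every measurable $\Psi\ge0$,*
$$\mathbb E{\sum_z}'\Psi(X,z)=\int\Psi(T_pY,z)\,\frac{\prod_i\rho_p(Y_i)}{\det(I-DH_Y(z))}\,dY. \tag{8}$$
*The integral is over the tame $Y$ for which the fixed point exists.*

**Proof:** Each synapse contributes an operator of rank at most two to $DH_Y$. By Lemma 2(c) and tameness, the diagonal blocks have trace norm $O(\eta)$ and the off-diagonal blocks have trace norm $O(\sqrt h)$. The constants do not depend on $\eta$. The domain of $z$ is convex, so the first assertion follows. It also gives $\det(I-DH_Y)\ge1/2$.

The map $Y\mapsto(T_pY,z(Y))$ is thus a bijection onto the pairs $(X,z)$ counted on the left of (8). By the implicit function theorem it is locally $C^1$. Differentiating gives
$$dX_i=DT_p(Y_i)\,dY_i+(\mathsf V\,dz)_i,\qquad dz=\mathsf K\,dX,$$
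where $(\mathsf V\,dz)_i=\partial_zT_p(Y_i)\,dz$ and $\mathsf K\,dX=\sum_i\alpha(Y_i)\nabla K_{X_i}\cdot dX_i$.

The Jacobian of $Y\mapsto X$ is therefore $\prod_i\det DT_p(Y_i)/\det(I-\mathsf V\mathsf K)$. Now $\det(I-\mathsf V\mathsf K)=\det(I-\mathsf K\mathsf V)$ and $\mathsf K\mathsf V=DH_Y$. The area formula gives (8). □

Let $\bar H(z)$ be the right side of (7) with $\Phi$ in place of $\Phi_N$. Then $\bar H(0)=0$ and
$$\bar H(z)=\text{const}+N\int\alpha(y)K_{T_py}\,\rho_p(y)\,dy. \tag{9}$$
For a solution put $\operatorname{res}z=\|z-\bar H(z)\|_{\mathcal O}$.

**Lemma 4** *For every $R$ there is $C_R$ such that, uniformly in $N$ and $h\in[\ell/N,h_*]$:*

*(a) $\mathbb E\sum'1\{\|z\|\le R\}\,\Psi(T_p^{-1}X)\le C_R\big(\int\Psi^2d\mu^{\otimes N}\big)^{1/2}$ for all $\Psi\ge0$;*

*(b) $\mathbb E\sum'1\{\|z\|\le R(1+\operatorname{res}z)\}\,e^{(\operatorname{res}z)/2}\le C_R$.*

**Proof:** Put $\varepsilon=N^{-1/2}+(Nh)^{-1/2}1_{I_h}$. Then $|\alpha|\le2\varepsilon$ and $N\int\varepsilon^2\rho_p\le C$. Tame $Y$ satisfy $\sum\varepsilon(Y_i)^2\le C$. By Lemma 2(b), the $j$-th $z$-derivatives of $T_p$ and $\log\rho_p$ are $O(\varepsilon^j)$ for $1\le j\le3$. So $\bar H$, and $H_Y$ for tame $Y$, are uniformly Lipschitz from $\mathcal H^k$ to $\mathcal O^k$.

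Fix any center $z^0$ with $\|p^0\|<p_*$. Let $\mathbb E_0$ refer to independent $Y_i$ with density $\rho_{p^0}$. Put
$$V=\sum_i\nabla_z\log\rho_p(Y_i)\big|_{z^0},\qquad V'=H_Y(z^0)-\bar H(z^0).$$
Both are sums of independent centered bounded vectors with bounded total variance. By (4), $\|V\|$ and $\|V'\|_{\mathcal O}$ have uniformly bounded exponential moments of every order.

Suppose $Y$ is tame and its fixed point satisfies $\|z-z^0\|\le R$. Then
$$\sum_i\log\frac{\rho_p(Y_i)}{\rho_{p^0}(Y_i)}\le R\|V\|+C_R,\qquad\operatorname{res}z\le\|V'\|_{\mathcal O}+C_R .$$
By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E{\sum}'1\{\|z-z^0\|\le R\}\,e^{\operatorname{res}z}\,\Psi(T_p^{-1}X)\le C_R(\mathbb E_0\Psi^2)^{1/2}. \tag{10}$$
Taking $z^0=0$ gives (a).

For (b), note that $\|z\|_{\mathcal O}\le\operatorname{res}z+C\|z\|$. By (E), the solutions in (b) with $j\le\operatorname{res}z<j+1$ lie in $\exp(C_R\log^3(j+2))$ deterministic unit balls. By (10), each ball contributes at most $Ce^{-j/2}$. The sum over $j$ converges. □

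### 2.4 The Gaussian Limit

Put $\xi_N(g)=N^{-1/2}\sum_i\big(g(X_i)-\int g\,d\mu\big)$. Let $\xi$ be its Gaussian limit, the isonormal process on the mean-zero subspace $L^2_0(\mu)$, extended by $\xi(1)=0$. A *test functional* $\Xi(\xi)$ is a bounded Lipschitz function of finitely many $\xi(g_j)$ with $g_j$ smooth.

Let $G_\theta\in\mathcal H$ be $\xi$ applied to $y\mapsto K_y\operatorname{sgn}u_\theta(y)$. In the asymmetric case let $\Theta$ be the least period of $\theta\mapsto u_\theta$, and let $\mathbb T=\mathbb R/\Theta\mathbb Z$. Since $S_\theta\phi_\theta=\phi_\theta$,
$$W(\theta):=\pi_\theta G_\theta=\frac{\xi(\partial_\theta|u_\theta|)}{\int\phi_0^2\,dm}. \tag{11}$$
Thus $W$ is proportional to the derivative of the random potential $\xi(|u_\theta|)$. Let $\zeta_\theta\in\ker\pi_\theta$ solve $(I-S_\theta)\zeta_\theta=G_\theta-W(\theta)\phi_\theta$.

**Lemma 5** *The stationary process $W$ has a continuous version. For small $h>0$, the pair $(W(0),W(h))$ has a density bounded by $Ch^{-1/2}$. The local time*
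$$L(d\theta)=\lim_{\epsilon\to0}(2\epsilon)^{-1}1\{|W(\theta)|\le\epsilon\}\,d\theta$$
*exists. Almost surely $L(\mathbb T)>0$, and the support of $L$ is $\{W=0\}$, a Cantor set of Hausdorff dimension $1/2$.*

**Proof:** Up to a positive factor, the covariance of $W$ is
$$\int\phi_0\phi_h\,d\mu-2\int_{\{u_0u_h<0\}}\phi_0\phi_h\,d\mu .$$
The last region lies between $t=0$ and $t=hb_0(s)$. Splitting it at the simple zeros of $b_0$ shows that this expression is $C^2$ on $[0,h_*]$. Its right derivative at $0$ is $-\int|\phi_0|^3dm<0$.

The covariance is therefore $v-\kappa|h|+r_1(h)$, where $v,\kappa>0$, $r_1(0)=r_1'(0)=0$, and $r_1''$ is bounded. This gives continuity and the density bound.

On $\mathbb R\oplus L^2[0,h_1]$, the covariance of $(W(0),W')$ differs from $v\oplus2\kappa I$ by an operator of Hilbert–Schmidt norm $O(\sqrt{h_1})$. Here $W'$ is the distributional derivative. By the Feldman–Hájek theorem [3], the law of $W$ on a short arc is equivalent to that of a Brownian motion with an independent Gaussian starting point.

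For that process, almost surely, the zero set is either empty or a Cantor set of dimension $1/2$ which is the support of the local time. Finally $\int_{\mathbb T}W=0$ by (11), so $W$ has a zero. □

Decrease $h_*$ so that the density bound holds on $(0,h_*]$.

**Lemma 6** *Let $F$ be a Lipschitz function with bounded support on $\mathcal H^k$, and let $\Xi$ be a test functional. Put $\theta_1=0$ and, if $k=2$, fix $\theta_2=h\in(0,h_*]$. Consider*
$$\mathbb E\Big[\Xi(\xi_N)\sum F\big((\sqrt N(u^j-u_{\theta_j}))_{j\le k}\big)\Big],$$
*where the sum is over $k$-tuples of attractors.*

*(a) In the symmetric case ($k=1$) it tends to $\Delta^{-1}\mathbb E[\Xi(\xi)F((I-S)^{-1}G_0)]$.*

*(b) In the asymmetric case it tends to*
$$\Delta^{-k}\,\mathsf p(0)\int_{\mathbb R^k}\mathbb E\big[\Xi(\xi)F\big((\zeta_{\theta_j}+t_j\phi_{\theta_j})_{j\le k}\big)\,\big|\,W(\theta_j)=0,\ j\le k\big]\,dt,$$
*where $\mathsf p$ is the density of $(W(\theta_j))_{j\le k}$.*

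*(c) Let $k=1$, and multiply each term by a uniformly bounded factor $\Upsilon_N(T_p^{-1}X)$. Suppose that, for an independent sample $Y$ from $\mu$, the variable $\Upsilon_N(Y)$ converges in law jointly with the $\xi_N$ of that sample to a variable $\Upsilon$ independent of $\xi$. Then the limit is multiplied by $\mathbb E\Upsilon$.*

**Proof:** By Lemma 1(a) we may use $\sum'$. Write (8) as an expectation over independent $Y_i$ with law $\mu$. Define
$$Ag=\int\sqrt N\alpha(y)K_y\,g(y)\,\mu(dy),\qquad Bz=\sqrt N\,\partial_z\log\rho_p\big|_0\,z .$$
These operators $A:L_0^2(\mu)\to\mathcal H^k$ and $B:\mathcal H^k\to L_0^2(\mu)$ do not depend on $N$. They have bounded kernels and so are Hilbert–Schmidt.

Put $\tilde S=\mathbb E\,DH_Y(0)$, which is also independent of $N$. Differentiating (9) gives $\mathbf S:=D\bar H(0)=\tilde S+AB$.

By Taylor's formula and the law of large numbers, the following hold in probability, uniformly for bounded $z$:
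$$DH_Y(z)\to\tilde S\ \text{ in trace norm},\qquad\sum_i\log\frac{\rho_p(Y_i)}{\rho(Y_i)}=\langle V,z\rangle-\tfrac12\|Bz\|_{L^2}^2+o(1),$$
$$\xi_N(g)\big|_{T_pY}=\xi_N(g)\big|_Y-\int g\,Bz\,d\mu+o(1)\qquad(g\text{ smooth}).$$
Here $V$ is the score of Lemma 4 at $z^0=0$. The second relation is Le Cam's usual likelihood expansion. The third uses the fact that $\int(g\circ T_p)\rho_p$ does not depend on $p$. The first shows that $\tilde S$ has trace norm at most $1/2$.

By the central limit theorem, $(H_Y(0),V)\to(A\xi,B^*\xi)$, jointly with $\xi_N$. Hence $z(Y)\to z=(I-\tilde S)^{-1}A\xi$. The exponential moments of $\|V\|$ give uniform integrability. Regarding $F$ as a function of $z$, the limit is
$$\frac1{\det(I-\tilde S)}\,\mathbb E\Big[F(z)\,\Xi(\xi-Bz)\exp\big(\langle B^*\xi,z\rangle-\tfrac12\|Bz\|^2\big)\Big]. \tag{12}$$
The same passage to the limit proves (c).

We use the following form of Ramer's theorem [14]; see also [3, Chapter 6]. If $\Gamma$ is of trace class and $I-\Gamma$ is invertible, then
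$$|\det(I-\Gamma)|\;\mathbb E\big[\Psi(\xi-\Gamma\xi)\,e^{\langle\Gamma\xi,\xi\rangle-\|\Gamma\xi\|^2/2}\big]=\mathbb E\Psi(\xi).$$
Take $\Gamma=B(I-\tilde S)^{-1}A$, so that $\Gamma\xi=Bz$. Then
$$\det(I-\tilde S)\det(I-\Gamma)=\det(I-\mathbf S),\qquad(I-\mathbf S)z=A(\xi-\Gamma\xi).$$
In the symmetric case $\mathbf S=S$ and $A\xi=G_0$, which proves (a).

In the asymmetric case, use the linear coordinates $\sqrt N(u^j-u_{\theta_j})$. In them $\mathbf S=\bigoplus S_{\theta_j}$ and $A\xi=(G_{\theta_j})_j$. Let $P=\bigoplus\phi_{\theta_j}\pi_{\theta_j}$. In (12), including the definition of $z$, replace $\tilde S$ by $\tilde S-\tau P$ with $\tau>0$ small.

The modified expression tends to (12) as $\tau\to0$, by dominated convergence. By the preceding computation it equals
$$(\tau\Delta)^{-k}\,\mathbb E\big[\Xi(\xi)F\big((\zeta_{\theta_j}+\tau^{-1}W(\theta_j)\phi_{\theta_j})_j\big)\big].$$
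Condition on $W(\theta_j)=\tau t_j$ and let $\tau\to0$. This proves (b). □

## 3 The Limit Laws For The Number Of Attractors

Fix a sufficiently small $\delta>0$. Let $Z_N$ be the number of attractors $u$ with $\|u-u_\theta\|_\infty<\delta$ for some $\theta$. The limits below do not depend on $\delta$. By Lemma 1(a), we may assume (5) and (6) when estimating the first two moments of such counts.

One observation is used twice. Let $k=1$, let $z$ be bounded, and let $X=T_pY$. Suppose $\|v-v_0\|\le1$ and $\|v_0\|\le\ell^2$. By Lemma 2(a,b), for large $N$,
$$\operatorname{sgn}(Nu+v)(X_i)=\operatorname{sgn}(Nu_0+v_0)(Y_i)\quad\text{unless}\quad|(Nu_0+v_0)(Y_i)|\le2. \tag{13}$$
Let $n(v_0)$ count the indices satisfying the last inequality. For an independent sample $Y$ from $\mu$, it is binomial with bounded mean, by (3).

### 3.1 Circularly Symmetric aRFs

Let $\Pi$ be a Poisson process on $\Sigma\times\mathbb R$ with intensity $\frac12m(dy)\,dt$. Let $Z^*$ be the number of solutions $v\in\mathcal O$, including $v=0$, of
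$$v=\sum_{(y,t)\in\Pi}K_y\,\big[\operatorname{sgn}(t+v(y))-\operatorname{sgn}t\big]. \tag{14}$$

**Theorem 1** *Let $u_0$ be a nondegenerate symmetric equilibrium. Then*
$$\mathbb EZ_N\to\frac1{|\det(I-S)|}=\frac1\Delta .$$
*Moreover $Z^*<\infty$ almost surely, and $Z_N$ converges in law to a variable $Z$ with*
$$\mathbb P(Z=j)=\frac{\mathbb P(Z^*=j)}{j\,\Delta},\qquad j\ge1 .$$

**Proof:** We have $u-\Phi(u)=(I-S)(u-u_0)+O(\|u-u_0\|^2)$. So every attractor counted by $Z_N$ has $\|z\|\le C\operatorname{res}z$. By Lemma 4(b), those with $\|z\|>R$ have expected number at most $Ce^{-cR}+o(1)$. Lemma 6(a) with $F=\chi(\|z\|/R)$, followed by $R\to\infty$, gives the mean.

For the law we use $j\,\mathbb P(Z_N=j)=\mathbb E\sum_u1\{Z_N=j\}$. Given an attractor $u$, write the others as $u+v/N$. By (5) and the invertibility of $I-S$, they satisfy $\|v\|_{\mathcal O}\le\ell$.

Now let $Y$ be an independent sample from $\mu$. With probability tending to $1$, $z(Y)$ exists, and it is bounded in probability. Let $Z_N'$ count the attractors $u+v/N$ of $X=T_pY$ with $\|v\|_{\mathcal O}\le\ell$. By Lemma 6(c), it suffices to show that $Z_N'\to Z^*$ in law, independently of $\xi$. The equation for $v$ is
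$$v=\sum_iK_{X_i}\big[\operatorname{sgn}(Nu+v)(X_i)-\operatorname{sgn}u_0(Y_i)\big]. \tag{15}$$

We first exclude large $v$. Suppose $r\le\|v\|_{\mathcal O}<r+1$ with $1\le r\le\ell$, and take $v_0$ from a unit net given by (E). Put
$$J(v_0)=\sum_iK_{Y_i}\big[\operatorname{sgn}(Nu_0+v_0)(Y_i)-\operatorname{sgn}u_0(Y_i)\big].$$
The number $n'$ of nonzero terms is binomial with mean $O(r)$. The mean of $J(v_0)$ is $N(\Phi(u_0+v_0/N)-u_0)=Sv+O(1)$. By (13) and (15),
$$cr\le\|(I-S)v\|_{\mathcal O}\le\|J(v_0)-\mathbb EJ(v_0)\|_{\mathcal O}+C\big(n(v_0)+N^{-1/2}n'+1\big).$$
By (4) and Chernoff's inequality, the right side exceeds $cr$ with probability at most $Ce^{-c'r}$. The net has $\exp(C\log^3(r+2))$ points. So the probability of a solution with $\|v\|_{\mathcal O}\ge r$ tends to $0$ when $N\to\infty$ and then $r\to\infty$. The same estimate applies to (14).

By the coarea formula, the points $(Y_i,Nu_0(Y_i))$ converge to $\Pi$. Only a number of points bounded in probability have $|t|\le r+1$. Removing them does not affect $\xi$, so $\Pi$ is independent of $\xi$.

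A solution of (14) with $\|v\|_{\mathcal O}<r$ is specified by the subset of these points that it flips, subject to finitely many inequalities. In particular $Z^*<\infty$. For all but countably many $r$, almost surely none of these inequalities is an equality. Also $X_i-Y_i\to0$ and $u(X_i)/u_0(Y_i)\to1$ uniformly. Thus the solutions of (15) with $\|v\|_{\mathcal O}<r$ match those of (14) in the limit. Letting $r\to\infty$ completes the proof. □

### 3.2 Asymmetric aRFs

For $u$ near the circle $\{u_\theta\}$, the implicit function theorem defines its *orientation* $\theta(u)\in\mathbb T$ by $\pi_\theta(u-u_\theta)=0$. Put
$$\zeta(u)=\sqrt N\,(u-u_{\theta(u)}),\qquad\nu_N=\frac1{\sqrt N}\sum_u\delta_{\theta(u)},$$
where the sum is over the attractors counted by $Z_N$.

**Theorem 2** *Let $u_0$ be a nondegenerate asymmetric equilibrium, and let $L$ be the local time at zero of the process (11). Then $\nu_N\to L/\Delta$ in law as random measures on $\mathbb T$, jointly with $\xi_N\to\xi$. In particular*
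$$\frac{Z_N}{\sqrt N}\to\frac{L(\mathbb T)}\Delta\quad\text{in law},$$
*and the limit is almost surely positive. Moreover*
$$\frac{\mathbb EZ_N}{\sqrt N}\to\frac{\Theta\int\phi_0^2\,dm}{\Delta\,\big(2\pi\int\phi_0^2\,d\mu\big)^{1/2}} .$$

**Proof:** *Step 1: Distance from the circle.* Since $I-S_\theta$ is invertible on $\ker\pi_\theta$,
$$\|\zeta(u)\|\le C\sqrt N\|u-\Phi(u)\|. \tag{16}$$
If $\theta(u)\in[0,N^{-1/2}]$, then $z=\sqrt N(u-u_0)$ satisfies $\|z\|\le\|\zeta(u)\|+C\le C(1+\operatorname{res}z)$. Apply Lemma 4(b) and sum over $O(\sqrt N)$ rotated arcs. This gives
$$\mathbb E\,\#\{u:\|\zeta(u)\|\ge R\}\le C\sqrt Ne^{-cR}+o(1),\qquad R\ge0. \tag{17}$$

*Step 2: Close pairs.* We claim that, for fixed $R$ and small $d$,
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,\#\{(u,u'):\|\zeta(u)\|\le R,\ \|u'-u\|_{\mathcal O}\le d\}\le C_R\sqrt d. \tag{18}$$
By rotation, it suffices to bound the expected number of such pairs with $\theta(u)\in[0,N^{-1/2}]$ by $C_R\sqrt{Nd}+o(\sqrt N)$. For these pairs $\|z_1\|\le R+C$. Put $r=\|u'-u\|_{\mathcal O}$.

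Suppose first that $r\le\ell^2/N$. By (13), the number of such $u'$ for a given $u$ is at most $\sum_{v_0}2^{n(v_0)}$. Here $v_0$ runs over a unit net of the ball of radius $\ell^2$ in $\mathcal O$. By (E) the net has $N^{o(1)}$ points. By Lemma 4(a), these pairs contribute $N^{o(1)}$.

Suppose next that $\ell^2/N<r\le d$. By (5), $(I-S)(u'-u)=O((d+o(1))r)$ in $\mathcal O$. With $t=\pi_0(u'-u)$, it follows that
$$u'-u=t\phi_0+O\big((d+o(1))r\big),\qquad|t|\asymp r .$$
Assume $t>0$; the other case uses the opposite rotation.

The function $h\mapsto\pi_0(u_h-u_0)$ has derivative $1$ at $0$. We can therefore choose $h=j^2/N$, with $j$ an integer at most $C\sqrt{Nd}$, such that
$$|\pi_0(u_h-u_0)-t|\le C\sqrt{h/N}.$$
Then $h\asymp r$. In the coordinates of Section 2.3 we have $\|p_2\|\le C(d+o(1))$ and $|\pi_0z_2|\le C$. So the pair is a solution for this $h$.

Since $\Phi$ has bounded second derivative,
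$$\Phi(u_h+p_1)-\Phi(u_h)-\Phi(u_0+p_1)+\Phi(u_0)=O(h\|p_1\|).$$
The second component of $z-\bar H(z)$ is therefore
$$(I-S)z_2+O\big((d+o(1))\|z_2\|\big)+O\big(\sqrt h\,\|z_1\|\big).$$
For small $d$ this gives $\|z\|\le C_R(1+\operatorname{res}z)$. By Lemma 4(b), each $j$ contributes at most $C_R$. Summing over $j$ proves (18).

*Step 3: A smoothed count.* Let $\psi\ge0$ be continuous and supported on an arc of length $h_*$. Let $\chi_1=\chi/\int\chi$, and put
$$n_N(\theta)=\sum_uF_\theta\big(\sqrt N(u-u_\theta)\big),\qquad F_\theta(v)=\chi_1(\pi_\theta v)\,\chi\big(\|v-\phi_\theta\pi_\theta v\|/R\big),$$
$$J_N=\int\psi(\theta)\,n_N(\theta)\,d\theta .$$
An attractor contributes only when $\zeta(u)$ and $t=\sqrt N(\theta(u)-\theta)$ are bounded. In that case $\sqrt N(u-u_\theta)=\zeta(u)+t\phi_\theta+o(1)$ and $\pi_\theta\zeta(u)=o(1)$. Hence
$$J_N=\frac1{\sqrt N}\sum_u\Big[\psi(\theta(u))\,\chi\big(\|\zeta(u)\|/R\big)+o(1)\Big].$$
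By (17),
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E|J_N-\nu_N(\psi)|=0. \tag{19}$$

On the Gaussian side, let $J$ be the $L^2$ limit, as $\epsilon\to0$, of
$$\frac1\Delta\int\psi(\theta)\,\chi\big(\|\zeta_\theta\|/R\big)\frac{1\{|W(\theta)|\le\epsilon\}}{2\epsilon}\,d\theta .$$
The limit exists by the standard second-moment argument [7]. Indeed the bound $Ch^{-1/2}$ of Lemma 5 is integrable, so the mixed second moments converge by dominated convergence. Also $L(\psi)/\Delta-J$ is nonnegative, and its mean tends to $0$ as $R\to\infty$.

*Step 4: Comparison of moments.* Condition the last display on $W$ at one angle and at two angles. This expresses $\mathbb E[J\,\Xi(\xi)]$ and $\mathbb EJ^2$ as the integrals, against $\psi$ and $\psi\otimes\psi$, of the limits in Lemma 6(b) for $F_\theta$ and $F_\theta\otimes F_{\theta'}$.

By Lemma 4(a), $\mathbb En_N(\theta)$ is bounded. So Lemma 6(b) gives
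$$\mathbb E[J_N\Xi(\xi_N)]\to\mathbb E[J\,\Xi(\xi)].$$

For $d\le|\theta-\theta'|\le h_*$, Lemma 4(a) bounds $\mathbb E[n_N(\theta)n_N(\theta')]$ uniformly, and Lemma 6(b) gives its limit. The region $|\theta-\theta'|<d$ involves only pairs with $\|u-u'\|_{\mathcal O}\le Cd+o(1)$, each with weight $O(1/N)$. By (18) it contributes at most $C_R\sqrt d+o(1)$. Letting $d\to0$ gives
$$\limsup_{N\to\infty}\mathbb EJ_N^2\le\mathbb EJ^2 .$$

Consequently, for every test functional,
$$\limsup_{N\to\infty}\mathbb E\big(J_N-\Xi(\xi_N)\big)^2\le\mathbb E\big(J-\Xi(\xi)\big)^2 .$$
Test functionals are dense in $L^2(\xi)$. Together with (19), this shows that for each $\epsilon>0$ there is a $\Xi$ with
$$\limsup_{N\to\infty}\mathbb E|\nu_N(\psi)-\Xi(\xi_N)|\le\epsilon,\qquad\mathbb E|L(\psi)/\Delta-\Xi(\xi)|\le\epsilon. \tag{20}$$

Property (20) is preserved by linear combinations, so it holds for every continuous $\psi$. It implies the joint convergence in law and the convergence of means. Positivity follows from Lemma 5. Finally, $\mathbb EL(\mathbb T)=\Theta/\sqrt{2\pi\operatorname{Var}W(0)}$, and (11) gives the variance. □

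### 3.3 The Whole Set Of Attractors And Its Parameter Regimes

**Corollary 1** *Suppose every equilibrium is nondegenerate. Then, up to rotation, there are finitely many. The total number of attractors divided by $\sqrt N$ converges in law to $\sum L_j(\mathbb T_j)/\Delta_j$, summed over the circles of asymmetric equilibria. If there are no such circles, the total number is bounded in probability.*

**Proof:** The set of equilibria is compact. By (16) and its symmetric analogue, each rotation orbit is isolated. So there are finitely many orbits.

Almost surely the empirical measure of the synapses converges to $\mu$. Along any sequence of attractors, $N^{-1}\sum\omega(i)\delta_{X_i}$ then has a subsequence converging to some $w\mu$ with $|w|\le1$. The fields converge uniformly to a function $u$, and $w=\operatorname{sgn}u$ wherever $u\neq0$. Thus, with probability tending to $1$, every attractor lies within $\delta$ of an equilibrium. Now apply Theorem 1, and add (20) over the circles. □

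By Theorem 3 of [5], a nonuniform attractor persists on a band in the $(k_1,k_2)$ plane. The width of the band in the $k_1$ direction is
$$d_2-d_1=\min_{\omega(i)=1}|u(X_i)|+\min_{\omega(i)=-1}|u(X_i)|.$$

**Corollary 2** *Let $u_0$ be nondegenerate with $\Sigma\ne\emptyset$, and put $\lambda=m(\Sigma)/2$. Let $Z_N(b)$ count those of the $Z_N$ attractors with $d_2-d_1>b/N$. Then, for $b\ge0$,*
$$\mathbb EZ_N(b)/\mathbb EZ_N\to(1+\lambda b)e^{-\lambda b}.$$

**Proof:** For an independent sample $Y$, the points $Nu(T_pY_i)$ converge to a Poisson process of rate $\lambda$ independent of $\xi$, as in Theorem 1. So $N(d_2-d_1)$ converges to a sum of two independent exponential variables. Use Lemma 6(c) in the computation of the mean in Theorem 1 or 2. □

## 4 The aRFs Between Layers $\mathcal B$ And $\mathcal C$

Take the Gaussian covariance and the truncated Gaussian arbor,
$$Q(x,y)=e^{-\beta|x-y|^2/2},\qquad\beta=r_{\mathcal B}^{-2},\qquad\rho(x)\propto e^{-|x|^2/r_{\mathcal C}^2}\ \text{ on }\mathbb D .$$

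### 4.1 Bi-lobed Cells

**Theorem 3** *Let $k_1=0$ and let $r_{\mathcal B},r_{\mathcal C}$ be arbitrary. For all $k_2$ with at most one exception, the pattern $\operatorname{sgn}x_1$ defines a nondegenerate asymmetric equilibrium. Theorem 2 then applies to the bi-lobed attractors. The value $k_2=0$ is not exceptional, although $S$ then has an eigenvalue greater than $1$.*

**Proof:** Let $\bar y$ be the reflection of $y$ in the line $y_1=0$. The field is
$$u_0(x)=\int_{y_1>0}\big[Q(x,y)-Q(x,\bar y)\big]\mu(dy).$$
It has the sign of $x_1$, and $\partial_1u_0>0$ on the diameter $\Sigma=\{x_1=0\}$. On $\Sigma$ we have $\phi_0=x_2\,\partial_1u_0$, which is odd and has one simple zero.

For $k_2=0$, the kernel $e^{-\beta(s-s')^2/2}$ on $\Sigma$ is strictly totally positive. By the Gantmacher–Krein theorem [13], its eigenvalues are simple and its leading eigenfunction is positive. So the eigenvalue $1$, which belongs to $\phi_0$, is simple and is not the largest. It is not an eigenvalue on even functions.

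Adding $k_2$ to the kernel leaves the odd part of $S$ unchanged and perturbs the even part by rank one. The even determinant is thus an affine function of $k_2$ that is nonzero at $0$. It has at most one zero. □

### 4.2 Center-Surround Cells

Let $w=\operatorname{sgn}(b-|x|)$ with $0<b<1$. Put $g=\int w\,d\mu$ and $U(|x|)=\int Q(x,y)w(y)\,\mu(dy)$. Suppose that $U(r)-U(b)$ has the sign of $b-r$ on $[0,1]$, and that $U'(b)<0$.

Then $w$ defines an equilibrium on the line $k_1+gk_2=-U(b)$. The operator $S$ is a convolution on the circle of radius $b$. Its eigenvalues are
$$\lambda_j=\frac{4\pi b\rho(b)}{|U'(b)|}\Big(e^{-\beta b^2}\mathrm I_j(\beta b^2)+k_21_{\{j=0\}}\Big),\qquad j\in\mathbb Z,$$
where $\mathrm I_j$ is the modified Bessel function. If no $\lambda_j$ equals $1$, Theorem 1 gives
$$\mathbb EZ_N\to\prod_{j\in\mathbb Z}|1-\lambda_j|^{-1}. \tag{21}$$

### 4.3 A Complete Count For Long Ranges

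**Theorem 4** *Fix $k_2<-1$ and $k_1$ with $g=-k_1/(1+k_2)\in(0,1)$. If $r_{\mathcal B}$ and $r_{\mathcal C}$ are large enough, the equilibria consist of one center-surround cell and the rotations of one asymmetric cell. All are nondegenerate. Hence the total number of attractors divided by $\sqrt N$ converges in law to $L(\mathbb T)/\Delta>0$, while the number of center-surround attractors converges in law without normalization.*

**Proof:** Put $\tilde u=u/\beta$. The equilibrium equation becomes
$$\tilde u=a+\int\frac{Q(\cdot,y)-1}\beta\,w(y)\,\mu(dy),\qquad\beta a=(1+k_2)\Big(\int w\,d\mu-g\Big). \tag{22}$$
For small $\beta$, neither constant pattern is an equilibrium, since its field has the opposite sign. So $\tilde u$ has a zero, and $a$ is bounded.

As $r_{\mathcal B},r_{\mathcal C}\to\infty$, solutions therefore converge in $\mathcal H\times\mathbb R$, along subsequences, to solutions of the limit system. In that system $\mu$ is uniform, $\int w\,d\mu=g$, and
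$$\tilde u=\text{const}-\tfrac g2|x|^2+x\cdot\int y\,w\,d\mu .$$
The excitatory region is thus $E=\mathbb D\cap\mathbb D'$, where $\mathbb D'$ is a disc whose center $x_*$ satisfies
$$|E|=\frac{\pi(1+g)}2,\qquad gx_*=\frac2\pi\int_Ey\,dy. \tag{23}$$

Every element of the kernel of the linearized limit system has an affine $\tilde u$-component. So this kernel is that of the three scalar equations (23), linearized in the center and radius of $\mathbb D'$.

If $\mathbb D'\subset\mathbb D$, the second equation reads $gx_*=(1+g)x_*$. So $x_*=0$, and the linearization is invertible.

Otherwise the two circles cross. Rotate $x_*$ onto the positive $x_1$-axis. The common chord cuts $E$ into a segment $E_1$ of $\mathbb D$ and a segment $E_2$ of $\mathbb D'$. Their first moments about the centers of their own discs cancel, since each has modulus $2/3$ times the cube of the half-chord. Hence $\int_Ey\,dy=x_*|E_2|$, and (23) becomes
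$$|E_1|=\pi/2,\qquad|E_2|=\pi g/2 .$$
The chord is therefore a diameter, and exactly one disc $\mathbb D'$ satisfies the second condition.

The two areas are local coordinates on the crossing discs centered on the axis. Indeed $|E_1|$ has nonzero derivative in the position of the chord, and for a fixed chord $|E_2|$ has nonzero derivative in $|x_*|$. So the kernel consists only of the rotation. The nodal arc meets $\partial\mathbb D$ transversally. On it $\phi_0$ is a nonzero multiple of $x_2$, with one simple zero.

Near these solutions (22) is $C^1$, with a Fredholm derivative of index zero, and depends continuously on the parameters. The implicit function theorem continues the centered disc uniquely, so its continuation is radial. Applied to functions even in $x_2$, it also continues the asymmetric solution.

Any solution near the latter can be rotated into a slice that is transversal to the rotation and contains the even functions. On this slice the derivative is injective with closed range, which gives uniqueness. The dimension of the kernel cannot increase under a small perturbation, and the remaining conditions of Definition 2 are open. Corollary 1 and Theorem 1 now apply. □

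## 5 Concluding Remarks

### 5.1 Coexistence And Stability

The method of [5] for singling out an aRF is to adjust the parameters until its competitors fail the criterion. With random synapses, Theorem 2 shows that one nondegenerate asymmetric equilibrium already produces about $\sqrt N$ coexisting attractors. Theorem 3 shows that this happens even when the equilibrium is unstable under $\Phi$. Passing the criterion is therefore not evidence of macroscopic stability.

Conversely, let $k_2\to-\infty$ along the line of Section 4.2. The product (21) is then $O(1/|k_2|)$. For large negative $k_2$ and large $N$, a fully saturated attractor near that center-surround cell usually does not exist. Fixed points with an unsaturated weight cannot be neglected in this regime.

### 5.2 Scope Of The Results

The theorems count attractors and do not measure their basins. They concern random synapses at fixed ranges, and do not cover the regular grid used in the examples of [5].

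We have not proved that all equilibria are nondegenerate for generic parameters. The total count is unconditional in the regime of Theorem 4, and elsewhere it requires the hypothesis of Corollary 1. That hypothesis fails at $k_1=0$, where the zero field is a degenerate equilibrium, so Theorem 3 counts the bi-lobed attractors only.
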